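# Online Task Scheduling Without Exploration in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A crowdsourcing scheduler must learn the service rates of its workers while assigning them to tasks. The scheduler of Li and Cai feeds plain ridge estimates into a slow gradient update, with no confidence bonus and no forced exploration. We ask whether the slowness of the update is itself enough exploration. We study tasks that share one window of $T$ slots, with Lipschitz utilities of time-averaged work, a constant step size, and capacities enforced by projection. For linear utilities the answer is yes: the step $1/(2\sqrt T)$ gives regret $\tilde O(\sqrt T)$. For concave utilities the same step has worst-case regret $\tilde\Theta(T^{3/4})$, and the best small step has $\tilde\Theta(T^{2/3})$. More generally, for the regularizer with second derivative $u^{\alpha-2}$, $0<\alpha\le2$, the best small step has regret $\tilde\Theta(T^{2\theta/(2\theta+1)})$, where $\theta$ is $\alpha$ clipped to $[1/2,1]$. Within this family, square-root regret is therefore attained exactly when $\alpha\le1/2$. These rates treat the system size as fixed. For $M$ unit-capacity workers, $N$ tasks and $m$ features, we also give a regularizer with regret $\tilde O(Mm\sqrt T+\sqrt{MNT})$.

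**INDEX TERMS** Multi-armed bandit, concave utility, mirror ascent, exploration-free scheduling, regret bound.

## I. INTRODUCTION

In the crowdsourcing model of Li and Cai [1], a large-scale task (L-task) consists of many atomic tasks and has a feature vector. Each worker has a skill vector that fluctuates around an unknown mean, and the service rate is the inner product of the two vectors. An L-task earns a concave utility of its time-averaged completed work.

The scheduler of [1] estimates skills by ridge regression, takes a gradient step of size $1/(2\sqrt T)$ on the assignment probabilities, and rounds them at random. Unusually for a bandit algorithm, none of these operations is designed to explore. The analysis assumes that the estimated rate exceeds the true rate with high probability [1, Lemma 2]. An upper confidence bound has this property, but a plain ridge estimate does not.

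There is another reason why the scheduler might learn. With step size $\beta$, an assignment probability needs about $1/\beta$ slots to fall to zero, and the assignment is sampled in the meantime. Close decisions take longer and receive more samples. Is this inertia enough, and what regret does it give?

The answer depends on the utility. With linear utilities, the scheduler abandons an assignment only after collecting evidence against it. With concave utilities, it may also abandon an assignment because the task is temporarily oversupplied. When the task needs work again, the estimate is coarse and may never be corrected. The resulting loss depends on how strongly the regularizer resists small probabilities.

The main contributions, all for a common task window and a constant step, are as follows.

- For linear utilities, inertia gives regret $\tilde O(1/\beta+\beta T)$. This holds for arbitrary features and capacities, even for the Euclidean update.
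- For concave Lipschitz utilities, we prove upper and lower bounds that determine the best regret exponent over small steps for each power regularizer. The exponent is $2/3$ for the Euclidean and entropic updates. It decreases continuously along the Tsallis family and reaches $1/2$ at index $1/2$.
- For unit capacities, a feature-dependent regularizer gives regret $\tilde O(Mm\sqrt T+\sqrt{MNT})$, still with plug-in estimates only. The bound stated in [1] is $\tilde O(NMm\sqrt T)$.

*Organization:* Section II reviews related work and Section III gives the model. Sections IV and V treat linear and concave utilities. Section VI treats many L-tasks, and Section VII concludes. The lemmas are proved in the Appendix.

## II. RELATED WORK

For bandits with concave rewards or knapsacks, Agrawal and Devanur [3], [4] obtain square-root regret through optimism. Xu *et al.* [2] study bandit scheduling on variable machines, and our Lemma 3 uses the running-average argument of [1], [2]. Do *et al.* [5] reduce concave rewards to a scalar bandit, which explores by confidence bounds or inverse gap weighting. Thus the order $\sqrt T$ is known to be attainable with deliberate exploration. Our subject is what happens without it.

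Greedy algorithms succeed when the contexts are sufficiently diverse [6], [7]. For finite reward structures, Slivkins *et al.* [8] show that they have linear regret unless the instance satisfies an identifiability condition. Our lower bound shares with [8] the idea of an unlucky estimate that is never corrected. Reference [9] analyzes greedy sampling for a KL-regularized objective. We assume no diversity, and our objective is not regularized.

Slow updates toward an estimated optimum go back to learning automata [10]. The closest work is that of Li and Lan [11], who obtain $\tilde O(\epsilon^{-2})$ sample complexity for policy mirror descent without explicit action exploration. We borrow their idea that a bounded Bregman distance to the optimum keeps optimal actions sampled. Their problem has a deterministic optimal policy. Ours may require arbitrarily small fractional assignments, and this produces the new exponents. With importance-weighted estimates and scalar rewards, every Tsallis index in $(0,1]$ gives square-root regret [12], [13]. To our knowledge, neither the threshold at $1/2$ nor the separation between linear and concave utilities has appeared before.

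Section VI uses a log-determinant barrier, as in [14], and a covering argument for adaptive covariance matrices, as in [15].

## III. PROBLEM FORMULATION AND SYSTEM MODEL

### A. PROBLEM FORMULATION

There are $M$ workers and $N$ L-tasks. As in the analysis of [1], all tasks are present in slots $1,\dots,T$, where $T\ge2$.

Task $j$ has a known feature vector $v_j$, and worker $i$ has skill vector $w_i^t$ in slot $t$. These vectors lie in $[0,1]^m$ and have Euclidean norm at most 1. The $w_i^t$ are independent, and for each $i$ they are identically distributed with unknown mean $w_i$. Write $r_{ij}=w_i^\top v_j$.

Worker $i$ has capacity $k_i\in\{1,\dots,N\}$, and $K=\sum_i k_i$. In slot $t$ the scheduler gives worker $i$ a set $S_i(t)$ of $k_i$ tasks. It then observes the completed work $z_{ij}(t)=(w_i^t)^\top v_j$ for $j\in S_i(t)$. Let $X_j$ be the total work completed on task $j$.

Each utility $f_j:[0,\infty)\to\mathbb R$ is known, concave, nondecreasing and 1-Lipschitz. We write $f_j'$ for its right derivative. With $F(y)=\sum_jf_j(y_j)$, the total utility is $TF(X/T)$, which is objective (5) of [1].

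### B. PERFORMANCE METRICS

Define

$$\Omega=\Big\{x\in[0,1]^{M\times N}:\sum_jx_{ij}=k_i\ \text{for all } i\Big\},\qquad y_j(x)=\sum_ir_{ij}x_{ij}.$$

Let $x^*$ maximize $F(y(x))$ over $\Omega$, with value $F^*$. By Jensen's inequality, no scheduler has expected utility above $TF^*$. The regret is

$$\mathrm{Reg}(T)=TF^*-\mathbb E\,[TF(X/T)].$$

Two differences from [1] matter. We put both terms of the regret on the time-averaged scale, whereas Eq. (6) of [1] mixes two scales. We also enforce capacity in every slot by projection instead of by a multiplier. Our bounds therefore concern Algorithm 1 below, and not the literal pseudocode of [1].

The letters $c,C$ denote positive constants that depend only on $M,N,m$ and the index $\alpha$ defined below. They may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## IV. ONLINE SCHEDULING FOR THE LINEAR UTILITY CASE

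### A. ESTIMATE WORKER'S SERVICE RATE

The ridge estimate is

$$\hat w_i(t)=V_i(t)^{-1}\sum_{s<t}\sum_{j\in S_i(s)}z_{ij}(s)v_j,\qquad V_i(t)=\lambda I+\sum_{s<t}\sum_{j\in S_i(s)}v_jv_j^\top. \tag{1}$$

We take $\lambda=1$ except in Section VI. Let $\hat r_{ij}(t)$ be $\hat w_i(t)^\top v_j$ clipped to $[0,1]$.

### B. DESIGN ONLINE ALGORITHM

For $0<\alpha\le2$, let $\Psi(x)=\sum_{ij}\psi(x_{ij})$, where

$$\psi(u)=\frac{u^\alpha}{\alpha(\alpha-1)}\quad(\alpha\ne1),\qquad \psi(u)=u\ln u\quad(\alpha=1).$$

Then $\psi''(u)=u^{\alpha-2}\ge1$ on $(0,1]$. The Bregman divergence is

$$D(x',x)=\Psi(x')-\Psi(x)-\langle\nabla\Psi(x),x'-x\rangle.$$

Fix a step size $\beta\in(0,1]$ and write $L=1/\beta$.

**Algorithm 1: PGS (Plug-In Gradient Scheduler)**

Initialize $x_{ij}(1)=k_i/N$. In each slot $t$:

1. Compute $\hat r_{ij}(t)$ by (1).
2. Independently for each worker, draw $S_i(t)$ so that it contains task $j$ with probability $x_{ij}(t)$.
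3. Set $Y_j(t)=\sum_{s\le t}\sum_i\hat r_{ij}(s)x_{ij}(s)$ and the price $p_j(t)=f_j'(Y_j(t)/t)$.
4. Set $g_{ij}(t)=p_j(t)\hat r_{ij}(t)$ and

$$x(t+1)=\arg\max_{x\in\Omega}\ \{\beta\langle g(t),x\rangle-D(x,x(t))\}. \tag{2}$$

For step 2, lay intervals of lengths $x_{ij}(t)$ end to end and select those containing $U,U+1,\dots,U+k_i-1$, where $U$ is uniform on $[0,1)$.

The vector $g(t)$ is the gradient of the utility term in the Lagrangian of [1]. The case $\alpha=2$ is the Euclidean update used there, and $\alpha=1$ is the entropic update. For $\alpha\le1$ all iterates are positive, because $\psi'(0+)=-\infty$.

### C. PGS ALGORITHM'S PERFORMANCE

**Theorem 1:** *If $f_j(z)=\pi_jz$ with $\pi_j\in[0,1]$ for all $j$, then for every $\alpha\in(0,2]$ and $\beta\in(0,1]$,*

$$\mathrm{Reg}(T)\le C\,(1/\beta+\beta T)\ln^2T.$$

We use three lemmas, which hold for general concave utilities. Define

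$$e_{ij}(t)=|\hat r_{ij}(t)-r_{ij}|,\qquad D_t=D(x^*,x(t)),$$

$$A(t)=\sum_{s\le t}\langle x(s),e(s)\rangle,\qquad B(t)=\sum_{s\le t}\langle x^*,e(s)\rangle.$$

Here $A$ is the estimation error on the assignments played, and $B$ is the error on the optimal assignments. Optimism would remove $B$ from the analysis. Without optimism, bounding $B$ is the main task.

**Lemma 1:** *There are $\Gamma=C\ln T\ge1$ and an event $\mathcal E$ of probability at least $1-2/T$ on which, for all $i,j$ and $t\le T$,*

$$e_{ij}(t)\le\rho_{ij}(t):=\frac{\Gamma}{\sqrt{1+\sum_{s<t}x_{ij}(s)}},\qquad A(t)\le2MN\Gamma\sqrt t.$$

**Lemma 2:** *For all $i,j,t$,*

$$|x_{ij}(t+1)-x_{ij}(t)|\le\beta\sqrt N,\qquad 1+\sum_{s<t}x_{ij}(s)\ge c\min(t,L).$$

**Lemma 3:** *Suppose that $\beta\langle g,x'-x\rangle-D(x',x)\le\beta^2Q/2$ for all $g\in[0,1]^{M\times N}$ and all iterates $x,x'$. Then*

$$D_{t+1}\le D_1+\beta^2Qt/2+\beta\,(A(t)+B(t)), \tag{3}$$

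$$\mathrm{Reg}(T)\le LD_1+\beta QT/2+\mathbb E[A(T)+B(T)]+\sqrt{KNT}. \tag{4}$$

The proofs are in Appendices A–C.

Since $\psi''\ge1$, we may take $Q=MN$. Also $D_1\le C$, $A(T)+B(T)\le2KT$, and $2\sqrt T\le L+\beta T$. Hence (4) and Lemma 1 give

$$\mathrm{Reg}(T)\le C\Gamma(L+\beta T)+\mathbb E[B(T)\mathbf 1_{\mathcal E}]. \tag{5}$$

*Proof of Theorem 1:* We may assume $\beta\le1/(8N^{3/2})$, since otherwise $\mathrm{Reg}(T)\le KT$ suffices. Let $S_i^*$ consist of $k_i$ tasks with the largest values $\pi_jr_{ij}$, and take $x^*$ to be the indicator of these sets. Put

$$\tau=\lceil L^2/(16MN^3\Gamma)^2\rceil.$$

We claim that on $\mathcal E$,

$$x_{ij}(t)\ge1/(2N)\qquad\text{for }j\in S_i^*,\ t\le\min(\tau,T). \tag{6}$$

This holds at $t=1$. Assume it holds through some slot $t<\min(\tau,T)$. Fix $i$ and drop it from the notation. For $j\in S^*$ and $l\notin S^*$, let

$$\sigma_s=\psi'(x_l(s))-\psi'(x_j(s)),\qquad\text{so that }\sigma_1=0.$$

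Suppose $s\le t$ and $\sigma_{s+1}>0$. Then $x_l(s+1)>x_j(s+1)$, so it is feasible to move mass from $l$ to $j$. Optimality in (2), together with $\pi_lr_l\le\pi_jr_j$, gives

$$\sigma_{s+1}\le\sigma_s+\beta(g_l(s)-g_j(s))\le\sigma_s+\beta(e_l(s)+e_j(s)).$$

By Lemma 2, $x_l(s)\ge x_j(s)-2\beta\sqrt N\ge1/(4N)$. Hence $e_l(s)+e_j(s)\le4N\langle x(s),e(s)\rangle$. It follows that for every $s\le t$, whatever the sign of $\sigma_{s+1}$,

$$\sigma_{s+1}^+\le\sigma_s^++4N\beta\langle x(s),e(s)\rangle.$$

Summing gives $\sigma_{t+1}\le4N\beta A(t)\le1/(2N)$. Since $\psi''\ge1$, we get $x_l(t+1)\le x_j(t+1)+1/(2N)$. The capacity constraint now gives

$$1-x_j(t+1)\le\sum_{l\notin S^*}x_l(t+1)\le(N-1)\Big(x_j(t+1)+\frac1{2N}\Big).$$

Thus $x_j(t+1)\ge1/(2N)$, which proves (6).

By (6) and Lemma 1, $\langle x^*,e(t)\rangle\le C\Gamma/\sqrt{\min(t,\tau)}$. Therefore $B(T)\le C\Gamma^2(\sqrt T+\beta T)$ on $\mathcal E$, and (5) completes the proof. □

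## V. ONLINE SCHEDULING FOR THE CONCAVE UTILITY CASE

Throughout this section, let

$$\theta=\min\{1,\max\{\alpha,1/2\}\}.$$

### A. UPPER BOUND ON THE REGRET

**Theorem 2:** *For every instance of Section III, every $\alpha\in(0,2]$ and every $\beta\in(0,1]$,*

$$\mathrm{Reg}(T)\le C\,\big(1/\beta+T\beta^{1/(2\theta)}\big)\ln^2T.$$

*Proof:* By (5), it suffices to show that on $\mathcal E$,

$$B(T)\le C\Gamma^2\big(L+TL^{-1/(2\theta)}\big). \tag{7}$$

Lemmas 1 and 2 give $B(T)\le C\Gamma(\sqrt L+T/\sqrt L)$. This proves (7) for $\alpha\ge1$.

Now let $\alpha<1$. Set $\tau=\lceil c_1\Gamma^{-2}L^{1+1/(2\theta)}\rceil$, where $c_1\in(0,1)$ is chosen below. We show by induction that $D_t\le D_1+1$ for $t\le\min(\tau,T)$. Suppose this holds through slot $t$.

A coordinate with $x_{ij}^*=a$ and $x_{ij}(s)=u$ contributes to $D_s$ the nonnegative amount

$$\frac{a\,u^{\alpha-1}}{1-\alpha}+\frac{u^\alpha}{\alpha}-\frac{a^\alpha}{\alpha(1-\alpha)}.$$

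So $a\,u^{\alpha-1}\le C$ for $s\le t$, and hence

$$x_{ij}(s)\ge c\,a^{1/(1-\alpha)}\ge c\,a^{1/(1-\theta)}.$$

The quantity $1+\sum_{s<t}x_{ij}(s)$ is therefore at least $c\,t\,a^{1/(1-\theta)}$. By Lemma 2 it is also at least $c\min(t,L)$. The geometric mean of these two bounds, with weights $2-2\theta$ and $2\theta-1$, gives

$$1+\sum_{s<t}x_{ij}(s)\ge c\,a^2\,t^{2-2\theta}\min(t,L)^{2\theta-1}.$$

When we bound $a\rho_{ij}(t)$, the factor $a$ cancels. Thus

$$\langle x^*,\rho(t)\rangle\le C\Gamma\big(t^{-1/2}+L^{1/2-\theta}t^{\theta-1}\big). \tag{8}$$

The same bound holds in each earlier slot. If $t<\tau$, summing it and using Lemma 1 gives

$$A(t)+B(t)\le C\Gamma\big(\sqrt t+L^{1/2-\theta}t^\theta\big)\le C\sqrt{c_1}\,L. \tag{9}$$

Here we used $\theta\ge1/2$ and $\Gamma\ge1$. Also $\beta^2t\le c_1$. By (3), $D_{t+1}\le D_1+C\sqrt{c_1}$, with $C$ independent of $c_1$. A sufficiently small $c_1$ closes the induction.

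By (9), the slots before $\tau$ contribute at most $CL$ to $B(T)$. Each $\rho_{ij}(t)$ is nonincreasing in $t$. So by (8), each remaining slot contributes at most

$$C\Gamma\big(\tau^{-1/2}+L^{1/2-\theta}\tau^{\theta-1}\big)\le C\Gamma^2L^{-1/(2\theta)}.$$

This proves (7). □

### B. LOWER BOUND ON THE REGRET

**Theorem 3:** *For each $\alpha\in(0,2]$ there are $c,\beta_0>0$ with the following property. For every $\beta\le\beta_0$ and $T\ge1/\beta$, some instance with one unit-capacity worker and $N=m=2$ has*

$$\mathrm{Reg}(T)\ge\frac c\beta+cT\cdot\begin{cases}\beta^{1/(2\alpha)},&\alpha<1,\\ \sqrt\beta/\ln(1/\beta),&\alpha=1,\\ \sqrt\beta,&\alpha>1.\end{cases}$$

*The noise is uniformly distributed and the utilities are continuously differentiable.*

In the hard instance, the initial allocation oversupplies task 1. Its running average stays high, and its price stays zero, long after its assignment probability has fallen below the optimal level. This resembles integrator windup in control. When the price returns, the task has received only $O(L)$ samples and is hardly being served.

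*Proof:* We take $L$ large throughout and set $\Delta=\sqrt\beta\le1/8$. Let

$$v_1=(1,0),\qquad v_2=(0,1),\qquad w^t=(\xi_t,1/4),\qquad f_2(z)=z,$$

where $\xi_t$ is uniform on $[1/8+\Delta,\,3/8+\Delta]$. The mean rates are $r_1=1/4+\Delta$ and $r_2=1/4$.

Let $u_t$ be the probability of serving task 1 in slot $t$, and let $n_j(t)$ count the services of task $j$ before slot $t$. We realize the outputs of task 1 as an i.i.d. sequence $\xi^{(1)},\xi^{(2)},\dots$, read in order of service. Then

$$\hat r_1(t)=\frac{\sum_{l\le n_1(t)}\xi^{(l)}}{1+n_1(t)},\qquad \hat r_2(t)=\frac{n_2(t)}{4(1+n_2(t))}.$$

Given $\beta$, the algorithm does not use $T$, so we may regard it as running forever.

*Step 1: the update.* Put $h(u)=\psi'(u)-\psi'(1-u)$. Update (2) reads

$$h(u_{t+1})=h(u_t)+\beta(g_1(t)-g_2(t)),$$

truncated at the endpoints 0 and 1. Since $h'\ge2$, we have $|u_{t+1}-u_t|\le\beta/2$. Thus $u_t\in[1/4,3/4]$ for $t\le t_1:=\lfloor L/2\rfloor$. In particular, the instance with $f_1=0$ has

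$$\mathrm{Reg}(T)\ge t_1/16. \tag{10}$$

For $z\le3/4$ we have $h'(z)\le17z^{\alpha-2}$. So for $u\le3/4$,

$$J(u):=\int_0^uzh'(z)\,dz\le17u^\alpha/\alpha.$$

Suppose $u_t\le3/4$ and $g_1(t)-g_2(t)\le-\gamma<0$. Then $u_{t+1}\le u_t$, and either $u_{t+1}=0$ or $h(u_t)-h(u_{t+1})\ge\beta\gamma$. In both cases,

$$u_{t+1}\le\frac L\gamma\,\big(J(u_t)-J(u_{t+1})\big). \tag{11}$$

*Step 2: the utility of task 1.* Let

$$H=C_\alpha\cdot\begin{cases}\Delta^{-(1-\alpha)/\alpha},&\alpha<1,\\ \ln L,&\alpha=1,\\ 1,&\alpha>1.\end{cases}$$

Since $-h(u)\le\int_u^1z^{\alpha-2}dz$, we can choose the constant $C_\alpha$ so that

$$H\ge\max\{1,\ h(3/4)-h(\Delta^{1/\alpha})\}.$$

Set $\varepsilon=1/(3600H)$, and define

$$f_1(0)=0,\qquad f_1'(z)=\min\{1,(2-z/\varepsilon)^+\}.$$

Also set $t_2=t_1+\lceil5LH\rceil\le6LH$, $b_0=1+102/\alpha$ and $b=2b_0+1$.

*Step 3: three events.* Define the following events.

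- $E_1$: task 1 is served in one of the first $\lfloor L/4\rfloor$ slots, and $n_1(t_1),n_2(t_1)\ge L/20$.
- $E_2$: $n_1(t)\le2\sum_{s<t}u_s+L$ for all $t$.
- $E_3$: $\sum_{l\le n}(\xi^{(l)}-r_1)\le-3b\sqrt L$ for all integers $n\in[L/20,bL]$.

By Fact 2 of Appendix A, the probabilities of $E_1$ and $E_2$ tend to 1 as $L\to\infty$.

The law of $\xi^{(l)}-r_1$ does not depend on $L$. By Donsker's theorem, the lower limit of $\Pr(E_3)$ is at least the probability that a Brownian motion with variance parameter $1/192$ stays strictly below $-3b$ on $[1/20,b]$. This probability is positive. So for large $L$, the three events hold together with probability at least some $P_0(\alpha)>0$. Assume they hold in Steps 4 and 5.

*Step 4: the price stays zero.* After the first service of task 1, $\hat r_1\ge1/16$. Hence

$$Y_1(t_1)\ge(L/4-1)/64\ge L/300.$$

For $t_1\le t<t_2$ it follows that $Y_1(t)/t\ge2\varepsilon$, so $p_1(t)=0$. For all $t\ge t_1$ we also have

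$$g_2(t)=\hat r_2(t)\ge1/4-5/L\ge\max\{1/5,\ 1/4-\Delta\}.$$

Thus Step 1 applies with $\gamma=1/5$ for $t_1\le t<t_2$. Either $u_{t_2}=0$ or $h(u_{t_2})\le h(3/4)-H$. Together with (11), this gives

$$u_{t_2}^\alpha\le\Delta,\qquad \sum_{s\le t_2}u_s\le L/2+85L/\alpha. \tag{12}$$

*Step 5: the estimate is never corrected.* We show by induction that $g_1(t)-g_2(t)\le-\Delta$ for every $t\ge t_2$. Suppose this holds in slots $t_2,\dots,t-1$. By (11) and (12),

$$\sum_{s\le t}u_s\le\frac L2+\frac{85L}\alpha+\frac L\Delta J(u_{t_2})\le b_0L.$$

Events $E_1$ and $E_2$ give $L/20\le n_1(t)\le bL$. Event $E_3$ then gives

$$g_1(t)\le\hat r_1(t)\le r_1-3\Delta=1/4-2\Delta\le g_2(t)-\Delta.$$

This closes the induction. In particular, task 1 is served at most $bL$ times in total, so $X_1\le bL$.

*Step 6: the regret.* Let $q=r_2/r_1$, so that $1-q\ge2\Delta$. Let $\varphi=\max_{z\ge0}(f_1(z)-qz)$. The maximum is attained in $[0,2\varepsilon]\subset[0,r_1]$, so $F^*=r_2+\varphi$.

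Since $\varphi\ge(1-q)\varepsilon$ and $f_1(z)=z$ on $[0,\varepsilon]$,

$$f_1(z)\le\varphi+qz-(1-q)(\varepsilon-z)^+\qquad\text{for all }z\ge0.$$

Moreover $\mathbb E[qX_1+X_2]=r_2T$. Therefore

$$\mathrm{Reg}(T)\ge(1-q)\,\mathbb E(\varepsilon T-X_1)^+\ge2P_0\Delta\,(\varepsilon T-bL).$$

If $\varepsilon T\ge2bL$, this is at least $P_0\Delta\varepsilon T$. Otherwise $\Delta\varepsilon T\le2bL$, and (10) suffices. So the worse of the two instances has regret at least $c(L+T\Delta/H)$, as claimed. □

### C. THE REGRET EXPONENTS

**Corollary 1:** *Fix $\alpha\in(0,2]$, $M\ge1$ and $N,m\ge2$, and take the worst case over instances of at most this size. As $T\to\infty$, the regret of PGS with $\beta=1/(2\sqrt T)$ is $\tilde\Theta(T^{1-1/(4\theta)})$. With the best $\beta\in[1/T,\beta_0]$, it is $\tilde\Theta(T^{2\theta/(2\theta+1)})$.*

*Proof:* For $\alpha\ge1/2$, Theorems 2 and 3 agree up to logarithmic factors at every such $\beta$. Their two terms balance at $\beta=T^{-2\theta/(2\theta+1)}$.

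For $\alpha<1/2$, Theorem 2 gives $\tilde O(\sqrt T)$. Every algorithm has worst-case regret $\Omega(\sqrt T)$ on two-armed Bernoulli bandits [13]. After the rewards are halved, these bandits are instances of our model with linear utilities. □

Table 1 collects these rates and that of Theorem 1.

**TABLE 1.** Worst-case regret of PGS, up to logarithmic factors.

| Regularizer | Linear, $\beta=\frac1{2\sqrt T}$ | Concave, $\beta=\frac1{2\sqrt T}$ | Concave, best small $\beta$ |
|---|---|---|---|
| $1\le\alpha\le2$ (entropic to Euclidean) | $T^{1/2}$ | $T^{3/4}$ | $T^{2/3}$ |
| $1/2<\alpha<1$ | $T^{1/2}$ | $T^{1-1/(4\alpha)}$ | $T^{2\alpha/(2\alpha+1)}$ |
| $0<\alpha\le1/2$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |

## VI. ONLINE SCHEDULING FOR MANY L-TASKS

### A. DESIGN ONLINE ALGORITHM

The regularizers above protect each worker–task pair separately. When $N$ is much larger than $m$, it is enough to protect each feature direction. Assume $k_i=1$ for all $i$, and define

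$$G(x_i)=\frac IT+\sum_jx_{ij}v_jv_j^\top,\qquad \Psi(x)=\sum_i\Big(\sum_jx_{ij}\ln x_{ij}-\ln\det G(x_i)\Big).$$

Let PGS-F be Algorithm 1 with this regularizer, started at the minimizer of $\Psi$ on $\Omega$, with parameters

$$d=\ln N+m\ln(1+T),\qquad\lambda=m\ln(9T)+\ln(MT)+2,\qquad\beta=\frac1{20}\sqrt{\frac d{\lambda T}}.$$

### B. PGS-F ALGORITHM'S PERFORMANCE

**Theorem 4:** *For every instance of Section III with unit capacities, PGS-F satisfies*

$$\mathrm{Reg}(T)\le40M\sqrt{\lambda dT}+\sqrt{MNT}+4M.$$

**Lemma 4:** *Let $W_i(t)=\sum_{s\le t}G(x_i(s))$. With probability at least $1-2/T$, for all $t\le T$ and $x\in\Omega$,*

$$\langle x,e(t)\rangle^2\le8\lambda M\sum_i\mathrm{tr}\big(W_i(t)^{-1}G(x_i)\big).$$

The proof is in Appendix D.

*Proof of Theorem 4:* The proof of Lemma 3 applies unchanged to this regularizer. By Pinsker's inequality and the convexity of $-\ln\det$, we may take $Q=M$. Since $x(1)$ minimizes $\Psi$,

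$$D_1\le\Psi(x^*)-\Psi(x(1))\le Md.$$

Work on the event of Lemma 4. Applying $1-1/\mu\le\ln\mu$ to eigenvalues gives

$$\sum_{s\le t}\mathrm{tr}\big(W_i(s)^{-1}G(x_i(s))\big)\le m+\ln\frac{\det W_i(t)}{\det W_i(1)}\le3d.$$

By Lemma 4 and Cauchy–Schwarz, $A(t)\le5M\sqrt{\lambda dt}$.

We show by induction that $D_t\le2Md$. Suppose this holds through slot $t$. The log-determinant part of $D_s$ is the sum of $\mu-1-\ln\mu$ over the eigenvalues $\mu$ of the matrices $G(x_i(s))^{-1}G(x_i^*)$. Since $\mu-1-\ln\mu\ge\mu/2-1$, for $s\le t$ we have

$$\sum_i\mathrm{tr}\big(G(x_i(s))^{-1}G(x_i^*)\big)\le2D_s+2Mm\le6Md.$$

Matrix inversion is operator convex, so $W_i(t)^{-1}\preceq t^{-2}\sum_{s\le t}G(x_i(s))^{-1}$. Lemma 4 now gives $\langle x^*,e(t)\rangle\le7M\sqrt{\lambda d/t}$. The same bound holds in each earlier slot, so $B(t)\le14M\sqrt{\lambda dt}$. By (3),

$$D_{t+1}\le Md+\frac{Md}{800\lambda}+\frac{19}{20}Md\le2Md.$$

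This closes the induction. Hence $\mathbb E[A(T)+B(T)]\le19M\sqrt{\lambda dT}+4M$, and (4) proves the theorem. □

## VII. CONCLUSION

For tasks with a common window, a slow constant-step update on plug-in estimates explores enough to give square-root regret under linear utilities. Under concave utilities, a temporary oversupply can stop the learning, and the Euclidean step of size $1/(2\sqrt T)$ has worst-case regret $\tilde\Theta(T^{3/4})$. Changing the regularizer restores the square-root rate, and within the power family the threshold is exactly $\alpha=1/2$. Our lower bound does not cover time-varying steps or utilities with infinite slope at zero, such as the square root used in the experiments of [1]. These cases remain open.

## APPENDIX

### A. PROOF OF LEMMA 1

We use two standard facts.

*Fact 1* ([16, Theorem 1]). Let $a_s\in\mathbb R^m$ be predictable with $\|a_s\|_2\le1$, and let $\eta_s$ be conditionally centered and $\frac12$-sub-Gaussian. Let $U_t=\lambda I+\sum_{s\le t}a_sa_s^\top$ with $\lambda\ge1$. With probability at least $1-\delta$, for all $t\le T$,

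$$\Big\|\sum_{s\le t}\eta_sa_s\Big\|_{U_t^{-1}}\le\tfrac12\sqrt{m\ln(1+T)+2\ln(1/\delta)}.$$

*Fact 2.* Let $\zeta_s\in[0,1]$ be adapted, with conditional means $\mu_s$. Each of the inequalities

$$\sum_{s\le t}\zeta_s\ge\tfrac12\sum_{s\le t}\mu_s-\kappa,\qquad\sum_{s\le t}\zeta_s\le2\sum_{s\le t}\mu_s+\kappa$$

holds for all $t$ simultaneously with probability at least $1-e^{-\kappa}$. This is Ville's inequality for the supermartingales $\exp\sum_s(\mu_s/2-\zeta_s)$ and $\exp\sum_s(\zeta_s-2\mu_s)$.

*Proof:* The outputs of one worker within a slot may be correlated. We therefore split them into $k_i$ streams, where stream $l$ contains the $l$-th chosen task of every slot. Each stream satisfies Fact 1, and its design matrix is dominated by $V_i(t)$. By the triangle inequality, with probability at least $1-k_i\delta$, for all $t\le T$,

$$\|\hat w_i(t)-w_i\|_{V_i(t)}\le\sqrt\lambda+\tfrac{k_i}2\sqrt{m\ln(1+T)+2\ln(1/\delta)}. \tag{13}$$

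If worker $i$ has served task $j$ exactly $n$ times before slot $t$, then $V_i(t)\succeq I+nv_jv_j^\top$. Hence $\|v_j\|^2_{V_i(t)^{-1}}\le1/(1+n)$. Fact 2 with $\kappa=\ln(1/\delta)$ gives

$$1+\sum_{s<t}x_{ij}(s)\le(2+2\kappa)(1+n).$$

Take $\delta=1/(MNT)$ and apply a union bound. Clipping cannot increase the error, so Cauchy–Schwarz gives the bound on $e_{ij}(t)$.

Finally, any numbers $x_s\in[0,1]$ satisfy $\sum_{s\le t}x_s/\sqrt{1+\sum_{s'<s}x_{s'}}\le2\sqrt t$. This gives the bound on $A(t)$. □

### B. PROOF OF LEMMA 2

*Proof:* Update (2) separates over workers. Write $x=x_i(t)$ and $x'=x_i(t+1)$. Optimality and $\psi''\ge1$ give

$$\|x'-x\|_2^2\le\sum_j(\psi'(x_j')-\psi'(x_j))(x_j'-x_j)\le\beta\langle g_i(t),x'-x\rangle.$$

Thus $\|x'-x\|_2\le\beta\sqrt N$. Since $x_{ij}(1)\ge1/N$, we have $x_{ij}(s)\ge1/(2N)$ for $s\le1+L/(2N^{3/2})$. The second claim follows. □

### C. PROOF OF LEMMA 3

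*Proof:* Let $R(t)=tF^*-tF(Y(t)/t)$, with $R(0)=0$ and $Y(0)=0$. By concavity,

$$F(y)\le F(Y(t)/t)+\langle p(t),y-Y(t)/t\rangle.$$

Apply this at $y=y(x^*)$ with weight 1 and, for $t>1$, at $y=Y(t-1)/(t-1)$ with weight $t-1$. Adding gives

$$\begin{aligned}R(t)-R(t-1)&\le\langle p(t),\,y(x^*)-Y(t)+Y(t-1)\rangle\\&\le\langle g(t),x^*-x(t)\rangle+\langle x^*,e(t)\rangle.\end{aligned}$$

Optimality in (2) gives the three-point inequality

$$\beta\langle g(t),x^*-x(t+1)\rangle\le D_t-D_{t+1}-D(x(t+1),x(t)).$$

With the hypothesis on $Q$, this yields $\beta\langle g(t),x^*-x(t)\rangle\le D_t-D_{t+1}+\beta^2Q/2$. Summing over slots,

$$R(t)+LD_{t+1}\le LD_1+\beta Qt/2+B(t). \tag{14}$$

Let $Z(t)=\sum_{s\le t}y(x(s))$. Then $\|Y(t)-Z(t)\|_1\le A(t)$ and $F(Z(t)/t)\le F^*$. Hence $R(t)\ge-A(t)$, and (14) proves (3).

Each $X_j-Z_j(T)$ is a sum of martingale differences. By independence across workers, the difference in slot $t$ has conditional variance at most $\sum_ix_{ij}(t)$. So $\mathbb E\|X-Z(T)\|_1\le\sqrt{KNT}$, and

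$$\mathrm{Reg}(T)\le\mathbb E[R(T)+A(T)]+\sqrt{KNT}.$$

Now (14) proves (4). □

### D. PROOF OF LEMMA 4

*Proof:* Apply (13) with $k_i=1$ and $\delta=1/(MT)$. With probability at least $1-1/T$, we have $\|\hat w_i(t)-w_i\|_{V_i(t)}\le2\sqrt\lambda$ for all $i$ and $t\le T$.

Let $a_s$ be the feature vector of the task served by worker $i$ in slot $s$, and put

$$P_i(t)=\sum_{s<t}\Big(a_sa_s^\top-\tfrac12\sum_jx_{ij}(s)v_jv_j^\top\Big).$$

Take a $1/(4T)$-net of the unit sphere with at most $(9T)^m$ points. For each worker and each net point $\nu$, apply Fact 2 to $\zeta_s=(\nu^\top a_s)^2$ with $\kappa=\lambda-2$. With probability at least $1-1/T$, we have $\nu^\top P_i(t)\nu\ge-(\lambda-2)$ for all $i$, $\nu$ and $t$.

Since $\|P_i(t)\|\le T$, passing from the net to the sphere loses at most $1/2$. Thus $P_i(t)\succeq-(\lambda-1)I$, and

$$V_i(t)\succeq I+\tfrac12\sum_{s<t}\sum_jx_{ij}(s)v_jv_j^\top\succeq\tfrac12W_i(t).$$

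On both events, $e_{ij}(t)^2\le8\lambda\,v_j^\top W_i(t)^{-1}v_j$. Cauchy–Schwarz with the weights $x_{ij}$, whose sum is $M$, completes the proof. □

## REFERENCES

[1] Q. Li and L. Cai, "Online task scheduling with workers variabilities in crowdsourcing," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3074150.

[2] H. Xu, Y. Liu, W. C. Lau, T. Zeng, J. Guo, and A. X. Liu, "Online resource allocation with machine variability: A bandit perspective," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, pp. 2243–2256, 2020.

[3] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *Proc. ACM EC*, 2014.

[4] S. Agrawal and N. R. Devanur, "Linear contextual bandits with knapsacks," in *Proc. NIPS*, 2016.

[5] V. Do, E. Dohmatob, M. Pirotta, A. Lazaric, and N. Usunier, "Contextual bandits with concave rewards, and an application to fair ranking," in *Proc. ICLR*, 2023.

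[6] H. Bastani, M. Bayati, and K. Khosravi, "Mostly exploration-free algorithms for contextual bandits," *Manage. Sci.*, vol. 67, no. 3, 2021.

[7] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," in *Proc. NeurIPS*, 2018.

[8] A. Slivkins, Y. Xu, and S. Zuo, "Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure," 2025, *arXiv:2503.04010*.

[9] Z. Wang, H. Hong, and H. Wang, "When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence," 2026, *arXiv:2609.13564*.

[10] M. A. L. Thathachar and P. S. Sastry, "A new approach to the design of reinforcement schemes for learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-15, no. 1, 1985.

[11] Y. Li and G. Lan, "Policy mirror descent inherently explores action space," 2023, *arXiv:2303.04386*.

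[12] J. Abernethy, C. Lee, and A. Tewari, "Fighting bandits with a new kind of smoothness," in *Proc. NIPS*, 2015.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, pp. 48–77, 2002.

[14] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," in *Proc. NeurIPS*, 2020.

[15] A. Zanette, C.-A. Cheng, and A. Agarwal, "Cautiously optimistic policy optimization and exploration with linear function approximation," in *Proc. COLT*, 2021.

[16] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NIPS*, 2011.
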